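# Fundamental Limits of Guarding Against Radially Incoming Targets at Low Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few targets can escape in the boundary guarding problem of Bajaj and Bopardikar. A unit-speed vehicle protects a circle of radius $\rho$. Targets appear uniformly on a concentric circle of radius $D$, at Poisson rate $\lambda$, and move radially inward at speed $v<1$. For low arrival rates, the known guarantee on the escape fraction is $O(\lambda\rho)$, and the known fundamental limit is vacuous. We fix $v$ and let $\lambda\rho\to0$ and $D/\rho\to\infty$ at any relative rate. We prove a lower bound on the escape fraction of every policy, including non-causal ones. We then design causal policies that match the leading term of its logarithm for all but countably many $v$. At those speeds, if $D\ge1/\lambda$, the optimal escape fraction is $\exp(-(K(v)/2+o(1))\ln^2(1/\lambda\rho))$. Here $K(v)\ln(D/\rho)$ is asymptotically the largest number of targets that can always be intercepted when their arrivals are known in advance. We determine $K(v)$ up to absolute constants for every $v\in(0,1)$. For slow targets it has order $v^{-7/2}$.

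## I. Introduction

In the radially incoming targets (RIT) problem [1], one vehicle intercepts randomly arriving targets before they cross a circular perimeter. When arrivals are rare, simple policies capture nearly every target, and the relevant quantity is the small fraction that escapes. This paper asks how small that fraction can be made.

The answer comes from the fact that all target paths meet at one point. A vehicle that falls behind meets its targets closer to the center, where trips are shorter. An escape can therefore be forced only by a run of arrivals that grows steadily denser and pushes the vehicle inward through every length scale. We estimate how many targets such a run needs and how likely it is.

### A. Related Work

Smith, Bopardikar and Bullo introduced dynamic boundary guarding in a rectangle [2], and outward moving targets are treated in [3]. For the RIT problem, Bajaj and Bopardikar [1] give a capture fraction of at least $1/(1+2\lambda\rho)$ for first-come-first-served service. They also analyze two look-ahead policies that stay on the perimeter. Their policy-independent bound on the capture fraction equals one when $\lambda\rho$ is small.

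Later work considers competitive ratios against adversarial arrivals [4], [5], and intruders that sense the defender and arrive sequentially or periodically [6], [7]. To our knowledge, no earlier work improves the order $\lambda\rho$ or gives a positive lower bound on the escape fraction in this regime.

Several of our tools are known. Round trips from the origin to radially moving targets are studied in [8]. Our sweep bound adapts the strip argument of Few [9]. Spiral lattices with a badly approximable angle come from phyllotaxis [10]. Expansions in the number of interacting arrivals are standard in light-traffic queueing [11]. Log-squared exponents are familiar from small deviations of geometrically weighted sums [12].

### B. Contributions

Throughout, write

$$
q=\frac{1+v}{1-v},\quad a=\ln\frac1{\lambda\rho},\quad b=\ln\frac D\rho,\quad h=\min\{a,b\},\quad \Lambda=ah-\frac{h^2}2 .
$$

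First, let $N_v(b)$ be the largest $n$ such that any $n$ targets, known in advance, can all be captured. We show that $K(v)=\lim_{b\to\infty}N_v(b)/b$ exists and that, uniformly in $v\in(0,1)$,

$$
K(v)=\Theta\!\left(\frac{1}{v^{5/2}\ln q}\right).
$$

Second, let $\mathbb F^{\rm c}_{\rm esc}$ and $\mathbb F^{\rm nc}_{\rm esc}$ be the optimal escape fractions over causal and non-causal policies. For every fixed $v$, we prove that as $h\to\infty$,

$$
e^{-(K(v^-)+o(1))\Lambda}\le \mathbb F^{\rm nc}_{\rm esc}\le \mathbb F^{\rm c}_{\rm esc}\le e^{-(K(v)-o(1))\Lambda},
$$

where $K(v^-)=\lim_{u\uparrow v}K(u)$. Since $K$ is monotone, the two constants agree for all but countably many $v$. Thus, when $D/\rho\to\infty$, the guarantee in [1] can be improved beyond every power of $\lambda\rho$. It cannot be improved beyond a log-squared exponent, however large $D$ is and even if all future arrivals are known.

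Third, for fixed $v,\rho,D$ and $\lambda\to0$, we show that $\mathbb F^{\rm nc}_{\rm esc}=\Theta(\lambda^{N_v(b)})$. Policies that capture only on the perimeter lose a fraction $\Omega(\lambda)$.

### C. Organization

Section II gives the model and some geometric facts. Section III treats worst-case arrivals. Section IV proves the policy-independent bound, and Section V gives the matching policies. Section VI lists open questions.

## II. Problem Formulation and Preliminaries

### A. Mathematical Modeling and Problem Statement

Starting at time $0$, targets appear at Poisson rate $\lambda$ at independent uniform points of the circle of radius $D$. They move toward its center at speed $v\in(0,1)$. The vehicle starts at the center and moves in $\mathbb R^2$ at speed at most one. A target is *captured* if the vehicle meets it at a radius in $[\rho,D]$, and otherwise it *escapes*.

A *causal* policy may use everything observed so far. In particular, it may commit to a computed path, as the policies in [1] do. A *non-causal* policy may also use future arrivals.

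*Problem Statement:* Let $n_{\rm capt}(t)$ and $n_{\rm esc}(t)$ count captures and escapes up to time $t$. We seek the infimum over policies $\mathcal P$ of

$$
\mathbb F_{\rm esc}(\mathcal P)=\liminf_{t\to\infty}\mathbb E\left[\frac{n_{\rm esc}(t)}{n_{\rm capt}(t)+n_{\rm esc}(t)}\right].
$$

This is one minus the capture fraction of [1].

From now on we measure time and length in units of $\rho/v$. The arrival rate becomes $\lambda_0=e^{-a}/v$. A target is a pair $(s,\omega)$, where the *due time* $s$ is the time at which it would reach the center and the unit vector $\omega$ is its *bearing*. A capture with *lead* $y$ occurs at time $t=s-y$ and position $vy\omega$. The admissible leads are $y\in[1,e^b]$.

Let $X(T)$ count the escaping targets due by time $T$. Each target stays for a bounded time, so $(n_{\rm capt}(t)+n_{\rm esc}(t))/(\lambda_0t)\to1$ in $L^1$. Hence

$$
\mathbb F_{\rm esc}(\mathcal P)=\liminf_{T\to\infty}\frac{\mathbb E[X(T)]}{\lambda_0T}. \tag{1}
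$$

### B. Preliminary Results

**Definition II.1 (Schedule).** An *instance* is a finite list of targets with arbitrary real due times. A *$v$-schedule* assigns leads $y_i\ge0$ to all its targets so that, with $t_i=s_i-y_i$, every pair is *compatible*:

$$
v\,|y_i\omega_i-y_j\omega_j|\le|t_i-t_j|.
$$

The instance is *clearable in* $[\ell,L]$ if it has a schedule with all leads in $[\ell,L]$.

Compatibility says that one trajectory makes all the captures. It suffices to check captures that are consecutive in time. Schedules can be translated in time and rescaled. Leads below $1$ are allowed as a device in the proofs, and lead $0$ means a meeting at the center.

**Definition II.2 (Clearing number).** For $b\ge0$, $N_v(b)$ is the supremum of those $n$ for which every instance of $n$ targets is clearable in $[1,e^b]$.

Note that $N_v(0)=1$. If $\phi$ is the angle between $\omega$ and $\omega'$, then

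$$
|y\omega-y'\omega'|^2=(y-y')^2+yy'|\omega-\omega'|^2, \tag{2}
$$

$$
|y\omega-y'\omega'|\le|y-y'|+\min\{y,y'\}\phi. \tag{3}
$$

**Lemma II.1 (Pairs of captures).**

(a) Compatible captures satisfy $|t_i-t_j|\ge\frac v2|s_i-s_j|$ and $|t_i-t_j|\ge v\min\{y_i,y_j\}|\omega_i-\omega_j|$.

(b) If two captures are compatible and $|s_j-t_i|\le vy_i/2$, then $y_j\ge vy_i/4$.

(c) If $s_i\le s_j$, and either $y_i\ge qy_j$ or $s_j-s_i\ge2y_j$, then the captures are compatible.

*Proof.* By (2), compatibility gives the second inequality of (a), and also $v|y_i-y_j|\le|t_i-t_j|$. The latter implies $|s_i-s_j|\le(1+1/v)|t_i-t_j|$, which completes (a). It also implies $v(y_i-y_j)\le|s_j-t_i|+y_j$, which gives (b). In (c), either condition yields $t_i+vy_i\le t_j-vy_j$, so the vehicle can travel through the center. ∎

**Lemma II.2 (Angular sweeps).**

(a) Any $m+1\ge2$ targets due within an interval of length $Y/m$ are clearable in $[Y,Ye^{8/(1-v)}]$.

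(b) Let $v\le1/2$, and let $k\ge1$ targets be due in $[\tau+\Delta,\tau+Y]$. Suppose either that they are due within an interval of length $w$ and $\Delta\ge2v(8Y+kw)$, or that $\Delta\ge34vY\sqrt k$. Then a vehicle leaving the center at time $\tau$ can meet them all and return by time $\tau+\Delta$.

*Proof.* Order the targets by polar angle. The successive angular differences $\phi_j$ sum to at most $2\pi$.

(a) Set $y_{m+1}=Y$ and $y_j=y_{j+1}\bigl(1+\frac{\phi_j+1/m}{1-v}\bigr)$. Then $t_{j+1}-t_j\ge y_j-y_{j+1}-Y/m$, and (3) gives compatibility. Also $y_1\le Ye^{(2\pi+1)/(1-v)}$.

(b) In the first case, set $t_1=\tau+vY$ and $t_{j+1}=t_j+2v(w+Y\phi_j)$, and allow time $vY$ for the return. The total is at most $2v(8Y+kw)$, so all leads lie in $[0,Y]$. Compatibility follows from (3) and $|y_j-y_{j+1}|\le w+t_{j+1}-t_j$.

In the second case, cut $[\tau,\tau+Y]$ into $P=\lceil\sqrt k\rceil$ equal parts and make one such trip per part. This takes at most $2v(8YP+kY/P)\le34vY\sqrt k$. ∎

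## III. Worst-case Arrivals of Targets

We construct instances that cannot be cleared, show that the smallest such instances survive large perturbations, and then determine the order of $K(v)$.

### A. Instances That Cannot Be Cleared

By Lemma II.1, captures far from the center are slow. Each one also forces the targets due around that moment to be captured far out. The next lemma combines these effects.

**Lemma III.1 (Runs of large leads).** Let $\kappa\le2^{-12}$ be a power of two, and let $\mathcal I$ be a finite set of integers. For $i\in\mathcal I$, let $x_i\ge0$ and $\tau_i=i-x_i$. Assume:

- (A1) $|\tau_i-\tau_j|\ge\kappa\sqrt{\min\{x_i,x_j\}}$ for distinct $i,j\in\mathcal I$.
- (A2) For $i\in\mathcal I$, every integer $j\in[\tau_i-\kappa x_i,\tau_i)$ lies in $\mathcal I$ and has $x_j\ge\kappa x_i$.

For $g\in\{1,2,4,\dots\}$, call $g$ consecutive integers of $\mathcal I$ a *$g$-run* if each has $x_j\ge g$. If a $g$-run exists, then $g<2^{12}\kappa^{-5/2}$.

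*Proof.* For $x\in\{1,2,4,\dots\}$, say that $i$ has *class* $x$ if $x_i\in[x,2x)$. Let $M(x)$ be the largest number of class-$x$ indices among $x$ consecutive integers, and put $S=\sum_xM(x)<\infty$. A $g$-run has at most $M(x)$ members of each class $x\ge g$. Thus $g\le S$, and it remains to bound $S$.

The indices counted by $M(x)$ have their times $\tau_i$ in an interval of length $2x$. By (A1),

$$
M(x)\le\frac{3\sqrt x}\kappa,\qquad \sum_{x\le z}M(x)\le\frac{11\sqrt z}\kappa. \tag{4}
$$

In particular, at least half the members of a $g$-run have $x_j\ge z_g:=(\kappa g/32)^2$.

Fix a class $x>\kappa^{-3}$ and set $g=\kappa x$. Take $M(x)$ class-$x$ indices in some interval $[i_0,i_0+x)$. By (A1), an interval of length $g$ contains at most $2\sqrt x$ of their times. We can therefore select at least $M(x)/(2\sqrt x)$ of these times that are pairwise at least $g$ apart. By (A2), they yield disjoint $g$-runs inside $J=(i_0-3x,i_0)$. So $J$ contains at least $\kappa\sqrt x\,M(x)/4$ indices with $x_j\ge z_g$.

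At most $3S$ indices in $J$ have $x_j\ge x$. Those with $z_g\le x_j<x$ have their times in an interval of length $4x$. By (A1), they number at most $1+4x/(\kappa\sqrt{z_g})\le129\kappa^{-3}$. Hence

$$
M(x)\le\frac{4(3S+129\kappa^{-3})}{\kappa\sqrt x}.
$$

Sum this over $x>\kappa^{-3}$ and use (4) for the other classes:

$$
S\le11\kappa^{-5/2}+10\sqrt\kappa\,(3S+129\kappa^{-3})\le \tfrac12S+1301\kappa^{-5/2}.
$$

Thus $S\le2602\kappa^{-5/2}$. ∎

**Lemma III.2 (Spiral instance).** There is an absolute constant $C$ such that $N_v(b)\le Cv^{-7/2}b+O_v(1)$ for all $v\in(0,1)$.

*Proof.* Let $\kappa$ be the power of two in $(2^{-13}v,2^{-12}v]$. Let $1/\epsilon$ be the least power of two that is at least $2^{12}\kappa^{-7/2}$. For $i=1,\dots,n$, give target $i$ the due time $s_i=-e^{-\epsilon i}$ and the polar angle $2\pi i\sqrt2$. It suffices to show that this instance is not clearable in $[2e^{-\epsilon n},\epsilon/4]$.

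Since $|2k^2-l^2|\ge1$ for positive integers $k,l$, the number $k\sqrt2$ is at least $1/(4k)$ from every integer. Therefore

$$
|\omega_i-\omega_j|\ge1/|i-j|\qquad(i\ne j). \tag{5}
$$

Suppose a schedule exists. Pass to logarithmic time by setting

$$
\tau_i=-\epsilon^{-1}\ln|t_i|,\qquad x_i=i-\tau_i=\epsilon^{-1}\ln(1+y_i/|s_i|).
$$

With $\bar x_i=\min\{x_i,1/\epsilon\}$, we have

$$
y_i=|t_i|(1-e^{-\epsilon x_i})\ge\epsilon\bar x_i|t_i|/2. \tag{6}
$$

Target $n$ has $x_n>1/\epsilon$. Let $i^*$ be an earliest captured target with $x_{i^*}\ge1/\epsilon$, and let $\mathcal I=\{i:t_i<t_{i^*}\}$.

To verify (A1), take distinct $i,j\in\mathcal I$. Put $x=\min\{x_i,x_j\}$, $\sigma=\min\{|t_i|,|t_j|\}$ and $k=|i-j|$. Then $|s_i|,|s_j|\ge\sigma/e$, so $|s_i-s_j|\ge\sigma\epsilon k/3$. Multiply the two inequalities of Lemma II.1(a), and use (5) and (6):

$$
|t_i-t_j|^2\ge\frac{v\sigma\epsilon k}6\cdot\frac{v\sigma\epsilon x}{2k}.
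$$

Consequently $|\tau_i-\tau_j|\ge\epsilon^{-1}\ln(1+v\epsilon\sqrt x/4)\ge v\sqrt x/8\ge\kappa\sqrt x$.

Next take $i\in\mathcal I\cup\{i^*\}$ and an integer $j\in[\tau_i-\kappa\bar x_i,\tau_i)$. Write $s_j=-e^{-\epsilon j}$. By (6),

$$
0<t_i-s_j\le2\kappa\epsilon\bar x_i|t_i|\le vy_i/2.
$$

So $j<i$ and $s_j\ge s_1-3\epsilon/8>-1$, which shows that $j$ is the index of a target. It lies in $\mathcal I$ because $t_j\le s_j<t_i$. Lemma II.1(b) gives $y_j\ge vy_i/4$. Since $|s_j|\le2|t_i|$,

$$
x_j\ge\epsilon^{-1}\ln(1+v\epsilon\bar x_i/16)\ge v\bar x_i/32\ge\kappa\bar x_i.
$$

For $i\in\mathcal I$ this is (A2). For $i=i^*$ it gives a $g$-run with $g=\kappa/\epsilon\ge2^{12}\kappa^{-5/2}$, contradicting Lemma III.1. ∎

For fast targets, two bearings suffice.

**Lemma III.3 (Alternating instance).** Let $v\ge35/36$ and $p=\frac13(1-v)^{-1/2}\ge2$. Then $N_v(b)\le1+b/\ln p$.

*Proof.* Let $s_i=-p^{-i}$ and $\omega_i=(-1)^i\omega$ for $i=1,\dots,n$. Consider a schedule with leads at most $1$. We show by induction that target $i$ is captured $i$th and that $y_i\le p^{1-i}$. The case $i=n$ gives the lemma.

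Suppose the $i$th capture is of target $j\ge i$. Then $y_j\le2p^{2-i}$. This is clear for $i=1$, and otherwise follows from $y_j\le-t_{i-1}$. Time plus distance from the center never decreases along a trajectory. So if $j>i$, then $s_j-(1-v)y_j\le s_i$, and

$$
\tfrac12p^{-i}\le s_j-s_i\le2(1-v)p^{2-i}=\tfrac29p^{-i},
$$

which is false. Hence $j=i$. For $i\ge2$, compatibility with the opposite target $i-1$ gives

$$
(1+v)y_i\le s_i-s_{i-1}+(1-v)y_{i-1}\le p^{1-i}\bigl(1+(1-v)p\bigr).
$$

Since $(1-v)p\le v$, the induction is complete. ∎

**Lemma III.4 (Clearing rate).** The limit $K(v)=\lim_{b\to\infty}N_v(b)/b$ exists, is finite, and is nonincreasing in $v$. Moreover,

$$
K(v)=\sup_{b\ge0}\frac{N_v(b)}{b+\ln q}\ge\frac1{\ln q}. \tag{7}
$$

*Proof.* Given $N_v(b_1)+N_v(b_2)$ targets, clear the $N_v(b_2)$ due last in $[1,e^{b_2}]$. Clear the others in $[qe^{b_2},qe^{b_1+b_2}]$. Lemma II.1(c) shows that

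$$
N_v(b_1+b_2+\ln q)\ge N_v(b_1)+N_v(b_2).
$$

Thus $x\mapsto N_v(x-\ln q)$ is nondecreasing and superadditive on $[\ln q,\infty)$. Fekete's lemma gives the limit and (7). Lemma III.2 gives finiteness. Monotonicity holds because a $v$-schedule is a $u$-schedule for every $u<v$. ∎

### B. Perturbing a Smallest Instance

To find an instance among Poisson arrivals, we need to know how precisely its targets must be placed. At the cost of a slightly higher speed, the tolerance grows geometrically from the last target back to the first.

**Lemma III.5 (Robust instance).** Fix $0<u<v<1$ and $\delta\in(0,1)$. Put $K=K(u)$ and $\eta=1-\sqrt{u/v}$. For all large $B$ there is an instance with $n=N_u(B)+1$ and $s_1\le\dots\le s_n$ that has the following properties, where $w_i=e^{(n-i)/K-\delta B}$.

(a) $s_{i+1}-s_i\le e^{(n-i)/K+\delta B}$ for $i<n$.

(b) Suppose $|s_i'-s_i|\le w_i$ and $|\omega_i'-\omega_j'|\ge(1-\eta)|\omega_i-\omega_j|$ for all $i,j$. Then the instance $(s_i',\omega_i')$ has no $v$-schedule with $1-w_i\le y_i\le e^B/2$ for all $i$.

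*Proof.* Take any $n$ targets that are not clearable in $[1,e^B]$ at speed $u$. Set

$$
q_u=\frac{1+u}{1-u},\quad A=\frac4{1-u},\quad \gamma=\frac\delta{4+6K\ln A},\quad m=\lceil3K\gamma B\rceil.
$$

By (7), $(n-1)/K\le B+\ln q_u$. By Lemma III.4, for large $B$, any $k\le n$ targets are clearable at speed $u$ in $[1,e^{k/K+\gamma B}]$.

*Step 1: no gap is too long.* Clear the first $i$ targets in $[1,e^B]$. Clear the other $n-i$ in $[1,\min\{e^B,e^{(n-i)/K+\gamma B}\}]$. If (a) failed, Lemma II.1(c) would join these schedules, contrary to the choice of the instance.

*Step 2: no group is too tight.* Put $W_i=e^{(n-i)/K-3\gamma B}$. We claim that

$$
s_{i+m}-s_i\ge W_i\qquad(1\le i\le n-m). \tag{8}
$$

Let $Y=q_ue^{(n-i-m)/K+\gamma B}$, so that $Y/m\ge W_i$ for large $B$. Suppose (8) fails. Clear the last $n-i-m$ targets in $[1,Y/q_u]$. Clear targets $i,\dots,i+m$ in $[Y,Y']$ by Lemma II.2(a), where $Y'=Ye^{8/(1-u)}$. Clear the first $i-1$ in $[q_uY',q_uY'e^{(i-1)/K+\gamma B}]$.

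These schedules join by Lemma II.1(c). The logarithm of the largest lead is at most

$$
(n-1-m)/K+2\gamma B+O(1)\le B-\gamma B+O(1)<B.
$$

This contradiction proves (8).

*Step 3: repairing a schedule.* Suppose the schedule excluded in (b) exists, with times $t_i=s_i'-y_i$. We move its captures earlier to obtain a $u$-schedule of the original instance.

Put $G_i=vW_i/(8m)$. Since $A^{2m}w_i\le A^2e^{-\gamma B}W_i$, for large $B$ we have

$$
3A^{2m}w_i\le\eta G_i. \tag{9}
$$

If $|i-j|\ge m$, then (8) gives $|s_i-s_j|\ge\max\{W_i,W_j\}$, and hence $|s_i'-s_j'|\ge W_j/2$. By Lemma II.1(a), fewer than $2m$ captures satisfy $|t_i-t_j|<vW_j/4$.

List the targets in order of capture. Say that $j$ *influences* the target $l\ge0$ places before it if each of the $l$ intervening time steps is shorter than $G_j$. The preceding count forces $l+1\le2m$. Let $d_i$ be the maximum of $A^{l+1}w_j$ over all $j$ that influence $i$. Every target influences itself, so $d_i\ge Aw_i$.

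Let $i'$ immediately follow $i$, and put $\Delta=t_{i'}-t_i$. Then

$$
3d_{i'}\le3d_i/A+\eta\Delta. \tag{10}
$$

Indeed, let $j$ attain the maximum defining $d_{i'}$. If $\Delta<G_j$, then $j$ influences $i$, so $d_i\ge Ad_{i'}$. Otherwise (9) applies.

Now capture the original target $i$ at time $t_i-d_i$. Its lead is $\tilde y_i=y_i+d_i+s_i-s_i'$, and

$$
1\le y_i+w_i\le\tilde y_i\le e^B/2+W_1\le e^B.
$$

By (2) and the hypothesis on bearings, $u|y_i\omega_i-y_{i'}\omega_{i'}|\le(1-\eta)\Delta$. Therefore

$$
u|\tilde y_i\omega_i-\tilde y_{i'}\omega_{i'}|\le(1-\eta)\Delta+u(d_i+w_i+d_{i'}+w_{i'}).
$$

This is at most the new time step $\Delta+d_i-d_{i'}$ provided that

$$
(1+u)d_{i'}+uw_{i'}\le(1-u)d_i-uw_i+\eta\Delta.
$$

The left side is at most $3d_{i'}$, and the right side is at least $3d_i/A+\eta\Delta$. By (10), the original instance is clearable in $[1,e^B]$ at speed $u$, a contradiction. ∎

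### C. The Order of the Clearing Rate

Against slow targets, the vehicle can use many short trips to free the time for one long trip.

**Lemma III.6 (Making time for a long trip).** There are absolute constants $c,v_0>0$ such that the following holds for $v\le v_0$. Suppose an instance has at most $Z=cv^{-7/2}$ due times in $(-2,-1]$. Let $F$ consist of $k\ge1$ of its targets due in $[-w,0]$, where $kw\le1/4$. Then the instance has a $v$-schedule with leads in $[0,2]$ in which every target of $F$ has lead at least $1/2$.

*Proof.* Put $g=v^{3/2}$ and $P=\lfloor1/(200v)\rfloor$. Consider $2P$ consecutive short windows of length $g$, followed by a window $G$ of length $34v$. All windows are open on the left and closed on the right. For small $v$, their total length is at most $3Pg\le1/2$.

Place the start of the first window uniformly in $(-2,-3/2)$. By Markov's inequality, some placement has at most $204vZ$ due times in $G$ and at most $12PgZ$ in the short windows. Select $P$ short windows with at most $12gZ=12cv^{-2}$ due times each. For small $c$, this is at most $(102v)^{-2}$.

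In a selected window $(\tau,\tau+g]$, the vehicle first clears the targets due in that window. For $x=g/2,g/4,\dots$, it meets those due in $(\tau+x,\tau+2x]$ during $[\tau+x/2,\tau+x]$. The second case of Lemma II.2(b) allows this, and only finitely many stages are nonempty. The second half of the window is then free.

These free halves are used to clear $G$. Cut $G$ into $P'=\lfloor P/2\rfloor$ equal parts of length $w'=O(v^2)$. Split the targets due in each part into as few groups as possible of size at most

$$
k'=\lceil204vZ/P'\rceil=O(cv^{-3/2}+1).
$$

There are at most $2P'\le P$ groups. By the first case of Lemma II.2(b), with $Y=3Pg$, a group takes time at most

$$
48vPg+2vk'w'\le0.24g+O(cv^{3/2}+v^3)\le g/2
$$

when $c$ and $v_0$ are small. Each group thus fits into one free half.

During $G$ the vehicle clears $F$, which takes at most $2v(16+kw)\le34v$. These leads are at least $1-w\ge1/2$. Outside the selected windows and $G$, the vehicle stays at the center, where it meets all remaining targets with lead $0$. ∎

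**Theorem III.1 (Order of the clearing rate).** There are absolute constants $c_1,c_2>0$ such that, for all $v\in(0,1)$,

$$
\frac{c_1}{v^{5/2}\ln q}\le K(v)\le\frac{c_2}{v^{5/2}\ln q}.
$$

*Proof.* For $v\le35/36$ we have $\ln q=\Theta(v)$, so Lemma III.2 gives the upper bound. For larger $v$, use Lemma III.3 and $\ln q\le\ln(18p^2)\le7\ln p$. For speeds bounded away from zero, (7) gives the lower bound.

It remains to show that $2K(u)>c(2u)^{-7/2}$ for $u\le v_0/2$. Suppose not. Take the instance of Lemma III.5 with $v=2u$, $\delta=1/10$ and $B$ large, translated so that $s_n=0$. Let $F=\{i:w_i<1\}$. By Lemma III.5(a), these targets are due in $[-ne^{B/5},0]$.

There are at least $B/(2\ln2)-1$ powers of two $T$ in $[e^{B/4},e^{3B/4}]$. Since $n=(K(u)+o(1))B$, one of the intervals $(-2T,-T]$ contains at most $2K(u)$ due times. Also $n^2e^{B/5}/T\le1/4$.

Apply Lemma III.6 with time unit $T$. The resulting leads are at most $2T\le e^B/2$. They are at least $T/2\ge1$ on $F$, and at least $0\ge1-w_i$ elsewhere. This contradicts Lemma III.5(b), applied to the unperturbed instance. ∎

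## IV. A Policy-independent Lower Bound

When $D$ is very large, the vehicle might break up a difficult group while it is still far away. We first show that such distant captures cause escapes of their own.

Given $R\ge1$, call a target *bad* if it escapes or is captured with lead greater than $R$. Let $U(T)$ count the bad targets due by time $T$.

**Lemma IV.1 (Distant captures).** There is a constant $C_v$, depending only on $v$, such that if $\lambda_0R\ge C_v$, then every policy satisfies

$$
\mathbb E[U(T)]\le2\,\mathbb E[X(T)]+\lambda_0T\,e^{-(\lambda_0R)^{1/7}}+O(1).
$$

The $O(1)$ term may depend on every parameter except $T$.

*Proof.* Rescale so that the arrival rate is one. Consider the finitely many scales $Y=R,2R,4R,\dots$ below the largest admissible lead. For each scale and each integer $j\ge0$, let $J=[jY,(j+3)Y]$. Cut the product of $J$ with the circle of bearings into $k\times k$ equal cells, where $k=\lceil\sqrt Y\rceil$.

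Call $J$ *regular* if every cell contains at most $Y^{1/5}$ targets and every subinterval of length $vY/2$ contains at least $vY/8$ due times. A cell has mean at most $3$. The second condition holds if it holds for $O(1/v)$ fixed consecutive intervals of length $vY/4$. Poisson tail bounds therefore show that $J$ is irregular with probability at most $e^{-Y^{1/6}}$ when $C_v$ is large. Here we omit the finitely many windows that begin before the first possible due time, which contribute $O(1)$ below.

Suppose $J$ is regular. We claim that at most $Y^{3/4}$ targets due in $J$ are captured with leads in $[vY/4,2Y]$. By Lemma II.1(a), two such captures from cells that do not touch are at least $v^2Y/k$ apart in time. All of them occur in an interval of length $5Y$. Cut it into $O(k/v^2)$ pieces shorter than $v^2Y/k$. Each piece involves at most nine cells, so there are $O(Y^{7/10}/v^2)$ captures. This proves the claim.

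Now suppose some capture with lead in $(Y,2Y]$ occurs at a time $t\in[jY,(j+1)Y)$. By the claim, this time slot has at most $Y^{3/4}$ such captures. At least $vY/8$ targets are due in $[t,t+vY/2]$. By Lemma II.1(b), each of them escapes or has lead at least $vY/4$. By the claim again, at least $vY/16$ of them are bad. So the number of captures in the slot with lead in $(Y,2Y]$ is at most

$$
16v^{-1}Y^{-1/4}\cdot\#\{\text{bad targets due in }J\}.
$$

If $J$ is irregular, we bound that number by the number of targets due in $J$. By the Cauchy–Schwarz inequality, the expected contribution of this case is at most $4Ye^{-Y^{1/6}/2}$.

A due time lies in at most four windows of each scale. Summing over $Y$ and $j\le T/Y$ gives

$$
\mathbb E[U(T)]-\mathbb E[X(T)]\le\frac{64}v\sum_YY^{-1/4}\,\mathbb E[U(T)]+4T\sum_Ye^{-Y^{1/6}/2}+O(1).
$$

For large $C_v$, the right side is at most $\frac12\mathbb E[U(T)]+\frac12Te^{-R^{1/7}}+O(1)$. ∎

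**Lemma IV.2 (Counting difficult groups).** Let $J_i\times\Theta_i$, $i=1,\dots,n$, be disjoint cells, each a product of a bounded time interval and an arc. Suppose $\mu_i=\lambda_0|J_i||\Theta_i|/(2\pi)\le1$ for all $i$, and that no instance with one target from each cell is clearable in $[1,R]$. Then every policy satisfies

$$
\liminf_{T\to\infty}\frac{\mathbb E[U(T)]}T\ge\frac{\prod_i(\mu_i/2)}{\sum_i|J_i|}.
$$

*Proof.* Shift all cells in time by $\tau$. For a set of shifts of measure $T-O(1)$, they lie among the possible due times up to $T$. For each such shift, all cells are occupied with probability at least $\prod_i(\mu_i/2)$. In that event one of them contains a bad target. A given target lies in a shifted cell for a set of shifts of measure at most $\sum_i|J_i|$. Integrate over $\tau$ and take expectations. ∎

**Theorem IV.1 (Lower bound on escape fraction).** Fix $v\in(0,1)$. As $h\to\infty$,

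$$
\mathbb F^{\rm nc}_{\rm esc}\ge\exp\bigl(-(K(v^-)+o(1))\Lambda\bigr).
$$

*Proof.* Fix $u<v$ and $\delta\in(0,1)$. Put $R=\min\{e^b,a^{21}/\lambda_0\}$ and $B=\ln(2R)$. Then $B=h+O(\ln h)$. Take the instance of Lemma III.5, with its $K=K(u)$, $\eta$ and $w_i$. It has $n=(K+o(1))h$ targets.

Let $J_i=[s_i-w_i,s_i+w_i]$. Sort the polar angles as $0\le\theta_{(1)}\le\dots\le\theta_{(n)}<2\pi$, and give the target of rank $k$ the arc

$$
(1-\eta)\theta_{(k)}+\eta\left[\frac{2\pi(k-1)}n,\frac{2\pi k}n\right).
$$

These arcs are disjoint. If each bearing is moved into its arc, then both circular arcs between any two bearings keep at least a fraction $1-\eta$ of their length. By concavity of the sine, so does the chord. Lemma III.5(b) therefore shows that no choice of one target per cell is clearable in $[1,R]$.

The cell means are $\mu_i=2\lambda_0w_i\eta/n$, so

$$
\ln\mu_i=-a+(n-i)/K-\delta B+O(\ln B).
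$$

These logarithms are negative for large $h$, because $(n-1)/K\le B+O(1)\le a+o(B)$. With $\Pi=\prod_i(\mu_i/2)$,

$$
\ln\frac1\Pi=na-\frac{n(n-1)}{2K}+n\delta B+O(n\ln B)=K\Lambda+K\delta h^2+o(ah).
$$

Since $h^2\le ah\le2\Lambda$, this is at most $(1+2\delta+o(1))K\Lambda$.

We also have $\sum_i|J_i|\le n^2/(\eta\lambda_0)$. If $R=e^b$, then $U=X$. Otherwise Lemma IV.1 applies with $\lambda_0R=a^{21}$. In both cases, (1) and Lemma IV.2 give

$$
2\,\mathbb F_{\rm esc}(\mathcal P)\ge\eta\Pi/n^2-e^{-a^3}
$$

for every policy. The last term is negligible because $\Lambda\le a^2$. Finally, let $\delta\downarrow0$ and $u\uparrow v$. ∎

## V. Low Arrival Rate of Targets

### A. The Nested Batch (NB) Policy

This policy serves targets in batches of bounded size. After a full batch of closely spaced targets, it moves to a smaller length scale. After a long gap, it moves back out.

Fix an integer $n\ge1$ and $\beta\ge0$ with $N_v(\beta)\ge n$. Put

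$$
Q=qe^\beta,\qquad z_k=e^hQ^{-k}/n,\qquad M=\min\{k\ge0:z_k<2e^\beta\}.
$$

Number the targets in order of arrival, and let $g_i=s_{i+1}-s_i$. A target captured incidentally is treated as still present.

> **Algorithm 1: Nested Batch (NB) policy**
>
> 1. Start at the center with $i=1$ and level $k=0$.
> 2. Wait at the center until time $s_i-z_k$.
> 3. If $k<M$, let $j$ be the largest index in $[i,i+n-1]$ with $g_i,\dots,g_{j-1}<z_k$. Capture targets $i,\dots,j$ with leads in $\bigl[\frac{e^{-\beta}z_k}{1+v},\frac{z_k}{1+v}\bigr]$, and return to the center.
> 4. If $k=M$, set $j=i$ and ignore target $i$.
> 5. Let $k'\ge0$ be the least integer for which $z_{k'}\le g_j$ or $k'=\min\{k+1,M\}$.
> 6. Set $(i,k)\leftarrow(j+1,k')$ and go to step 2.

The schedule in step 3 exists because $N_v(\beta)\ge n$. For a given order of capture, the constraints on the leads are convex. So at most $n!$ convex feasibility problems need to be solved per batch.

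**Theorem V.1 (NB escape fraction).** Fix $v$, $n$ and $\beta$ as above. The NB policy is causal, and as $h\to\infty$,

$$
\mathbb F_{\rm esc}({\rm NB})\le\prod_{k=0}^{M-1}(\lambda_0z_k)^n=\exp\left(-\frac{n}{\beta+\ln q}\,\Lambda+O(a)\right).
$$

*Proof.* For $k<M$, the leads in step 3 lie in $[1,e^b]$. Each capture can be reached from the center at time $s_i-z_k$, because $(1+v)y\le z_k$. The vehicle is back by time

$$
s_j-(1-v)\frac{e^{-\beta}z_k}{1+v}=s_j-z_{k+1}.
$$

This is at most $s_{j+1}-z_{k'}$ in either case of step 5, so the next round starts on time. The same holds after a round at level $M$, in which the vehicle does not move.

Since $nz_k\le e^b$, all targets due by $s_i+(n-1)z_k$ have appeared at time $s_i-z_k$. The level and the batch are therefore known when the round starts, and the policy is causal.

We claim that a round in state $(i,k)$ has $i>nk$ and

$$
g_{i-l}<z_{k-\lceil l/n\rceil}\qquad(1\le l\le nk). \tag{11}
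$$

This is trivial at level $0$. Suppose it holds for $(i,k)$, and let the next state be $(j+1,k')$ with $k'\ge1$. Minimality of $k'$ gives $g_j<z_{k'-1}$. Since $k'\le k+1$, the gaps inside the batch are also smaller than $z_{k'-1}$. This proves (11) for the $j-i+1$ newest gaps.

If $k'\le k$, the bounds required of the older gaps are weaker than those already known. If $k'=k+1$, then $k<M$ and $g_j<z_k$, so the batch had exactly $n$ targets. The bounds required of the older gaps are then exactly those already known. This proves the claim.

The gaps are independent exponential variables of rate $\lambda_0$. By (11) with $k=M$, each target is ignored with probability at most $\prod_{k<M}(\lambda_0z_k)^n$. By (1), this bounds the escape fraction. Finally,

$$
\ln\frac1{\lambda_0z_k}=a-h+k\ln Q+O(1),\qquad M=\frac h{\ln Q}+O(1).
$$

Summing over $k<M$ gives the stated exponent. ∎

**Corollary V.1 (Optimal escape fraction).** For every fixed $v\in(0,1)$, as $h\to\infty$,

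$$
(K(v)-o(1))\Lambda\le\ln\frac1{\mathbb F^{\rm c}_{\rm esc}}\le\ln\frac1{\mathbb F^{\rm nc}_{\rm esc}}\le(K(v^-)+o(1))\Lambda.
$$

For all but countably many $v$, both logarithms are asymptotic to $K(v)\Lambda$.

*Proof.* By (7), $n/(\beta+\ln q)$ can be made arbitrarily close to $K(v)$. Also $a=o(\Lambda)$. Combine Theorems IV.1 and V.1, and recall that the monotone function $K$ has at most countably many discontinuities. ∎

If $D\ge1/\lambda$, then $\Lambda=\frac12\ln^2(1/\lambda\rho)$. Detecting targets beyond distance $1/\lambda$ therefore leaves both bounds unchanged.

The simplest choice, $n=1$ and $\beta=0$, serves targets in order of arrival and guarantees the constant $1/\ln q$. By Lemma III.3, this is within a factor $2+o(1)$ of $K(v)$ as $v\to1$. By Theorem III.1, it is smaller than $K(v)$ by a factor of order $v^{-5/2}$ as $v\to0$.

### B. A Fixed Environment

**Theorem V.2 (Exact order in a fixed environment).** Fix $v$, $\rho$ and $D$, and let $N=N_v(b)$. As $\lambda\to0$, we have $\mathbb F^{\rm nc}_{\rm esc}=\Theta(\lambda^N)$. Every policy that captures only on the perimeter has escape fraction $\Omega(\lambda)$.

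*Proof.* The leads range over a compact set, so the instances of $N+1$ targets that are clearable in $[1,e^b]$ form a closed set. Its complement is nonempty, and hence contains a product of disjoint cells of fixed size. Lemma IV.2 with $R=e^b$ and (1) give the lower bound $\Omega(\lambda^N)$. Taking $R=1$ and using $N_v(0)=1$ gives the statement about the perimeter.

For the upper bound, cut the sequence of due times at every gap longer than $2e^b$. Clear each resulting cluster that has at most $N$ targets, except possibly the first. These schedules are compatible by Lemma II.1(c). A target in a larger cluster belongs to $N+1$ consecutive targets whose $N$ gaps are all at most $2e^b$. This has probability at most $(N+1)(2\lambda_0e^b)^N$. ∎

The second statement applies to both look-ahead policies of [1].

## VI. Conclusions and Future Work

We bounded the optimal escape fraction of the RIT problem as $\lambda\rho\to0$ and $D/\rho\to\infty$. At all but countably many speeds, the bounds give the leading term of its logarithm, and knowing the future does not change that term. The leading constant is the worst-case clearing rate $K(v)$, whose order we determined for all $v\in(0,1)$.

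We do not know whether $K$ is continuous, which would remove the exceptional speeds. We also have no closed form for $K$, and the absolute constants in Theorem III.1 are far apart. In a fixed environment, it remains open whether causal policies always attain the exponent $N_v(b)$.
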